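\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\FP}{\mathbf{FP}}
\newcommand{\shP}{\sharp\mathbf{P}}
\newcommand{\bfS}{\mathbf{S}}
\newcommand{\db}{\mathbf{db}}
\newcommand{\rep}{\mathbf{r}}
\newcommand{\CQA}[1]{\sharp\mathsf{CERTAINTY}(#1)}
\newcommand{\CQAS}[1]{\sharp\mathsf{CERTAINTY}_{\bfS}(#1)}
\newcommand{\f}[1]{\mathsf{#1}}
\newcommand{\down}{{\downarrow}}

\title{The Simple-Key Dichotomy for Counting Repairs Survives\\ One Trusted Attribute but, Unless $\FP=\shP$, Not Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maslowski and Wijsen proved an effective $\FP$-$\shP$-dichotomy for counting the repairs that satisfy a Boolean conjunctive query with simple keys, where self-joins and constants are allowed.
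We determine how far it extends to schemas in which some keys are enforced.
It extends if the relations with an enforced key have at most one non-key attribute in total.
If they have two or more, and some other key can be violated, then both the dichotomy and its effectiveness fail unless $\FP=\shP$: there are infinitely many intermediate complexities, and it is undecidable whether a query is tractable.
\end{abstract}

\section{The Question}

The problem $\CQA{q}$ asks how many repairs of a database satisfy~$q$.
By~\cite[Theorem~3]{MW14}, whose proof was corrected in~\cite{W19}, it is in $\FP$ or $\shP$-hard for every Boolean conjunctive query with simple keys, and one can decide which.
The input may violate every key.
If some keys are known to hold, the boundary moves.

\begin{example}\label{ex:first}
Let $q=\{X(\underline{x},1),F(\underline{x},y),X(\underline{y},1)\}$.
Then $\CQA{q}$ is $\shP$-hard.
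Now suppose that $F$ satisfies its key.
A repair falsifies $q$ if and only if the constants $a$ for which it contains $X(\underline{a},1)$ form an independent set in the graph of the partial function~$F$.
Each component of that graph has at most one cycle, so these repairs can be counted in polynomial time.
\qed
\end{example}

We ask for which schemas an effective dichotomy remains.
A \emph{schema} $\bfS$ is a finite set of relation names, each with its first position as primary key, some of which are declared \emph{enforced}.
A \emph{block} is a maximal set of facts with the same relation name and key value, and a \emph{repair} picks one fact from every block.
A database is \emph{legal} if all blocks of enforced relation names are singletons.
A \emph{query} is a Boolean conjunctive query, possibly with self-joins and constants.
The function $\CQAS{q}$ maps a legal database to the number of its repairs that satisfy~$q$, and maps other inputs to~$0$.
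We write $N$ for the number of facts in the input.
Hardness and equivalence refer to polynomial-time Turing reductions.

\begin{definition}
A \emph{trusted attribute} is a non-key position of an enforced relation name.
A schema is \emph{violable} if some relation name with a non-key position is not enforced.
\end{definition}

If the schema is not violable, a legal database has only one repair, and every query is tractable.
For violable schemas, and assuming $\FP\neq\shP$, Theorem~\ref{thm:main} shows that the dichotomy holds if and only if there is at most one trusted attribute.
The same threshold separates decidable from undecidable tractability.
In particular, one enforced ternary relation and one unenforced binary relation suffice for a counterexample.

Relations that are known to be consistent are standard in the decision version of the problem for self-join-free queries~\cite{KS14,KW17}.
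Deterministic tables and functional dependencies play a similar role for self-join-free queries on probabilistic databases~\cite{GS17}.
For counting repairs, the self-join-free dichotomy of~\cite{MW13} has been extended to functional dependencies in~\cite{CLPS22}, where every dependency may be violated.
We know of no earlier classification for counting repairs that combines self-joins with enforced keys.

Our counterexample uses Ladner's delayed diagonalization~\cite{L75}.
That method gives intermediate homomorphism problems for specially built infinite classes of structures~\cite{BG08,CTW08}.
Here the class has to be generated by one fixed query, whatever legal database is supplied.
We achieve this by storing runs of a counter machine in the database, a device familiar from undecidability proofs for Datalog~\cite{GMSV93}.
The passage between conjunctions and unions by inclusion--exclusion is as in~\cite{DS12}, and the interpolation is of the kind used in~\cite{V01}.

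\section{The Counterexample}\label{sec:two}

Throughout this section, $\bfS$ is violable and has at least two trusted attributes.
In a legal database, two trusted attributes define partial functions $\f{hd}$ and $\f{tl}$ from key values to attribute values.
These functions are the same in all repairs.
Each of the equations $\f{hd}(x)=y$ and $\f{tl}(x)=y$ is expressed by one atom, whose other positions are padded with fresh variables.
Let $X$ be an unenforced relation name with a non-key position.
We write $\f{on}(x)$ for the atom $X(\underline{x},1,\vec{z})$, where $\vec{z}$ again consists of fresh variables.

For a number $d$ to be fixed below, we use the \emph{fields}
$$\f{tag},\ \f{prev},\ \f{next},\ \f{home},\ \f{r}_1,\ \dots,\ \f{r}_d,$$
numbered from $0$ to $d+3$.
Field $j$ of a constant $a$ is $\f{hd}(\f{tl}^{j}(a))$, if defined.
We write $a.\f{tag}$, $a.\f{prev}$, and so on.
An equation involving fields asserts that they are defined, and it can be written as a conjunction of atoms.

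Conversely, any finite set of \emph{records}, that is, constants with prescribed fields, can be stored in a legal database of proportional size.
For a record $a=a_0$, take fresh constants $a_1,\dots,a_{d+4}$.
For $j\leq d+3$, let $\f{hd}(a_j)$ be field $j$ and let $\f{tl}(a_j)=a_{j+1}$.
The auxiliary constants will not be field values of records or keys of $X$-facts, so they can be ignored.

\begin{definition}
A \emph{counter machine} has finitely many states and counters, the counters being initially zero.
An \emph{instruction} $(p,o,p')$ leads from state $p$ to state $p'$, where $o$ is $\f{inc}_i$, $\f{dec}_i$, $\f{zero}_i$, or $\f{skip}$.
The operation $\f{inc}_i$ increments counter~$i$.
The operation $\f{dec}_i$ requires counter $i$ to be positive and decrements it, while $\f{zero}_i$ requires it to be zero.

A \emph{timer} $T$ is a deterministic counter machine that never halts and whose states are marked \emph{active} or \emph{idle}.
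A step is active if it starts in an active state.
We write $g_T(t)$ for the number of active steps among the first $t$ steps.
\end{definition}

From a timer $T$ with counters $3,\dots,d$, we build a nondeterministic counter machine $M$.
It starts in a state $\f{init}$ and simulates $T$, incrementing counters $1$ and $2$ after every active step.
Between two simulated steps, it may abandon the simulation.
It then decrements counters $1$ and $2$ as often as it likes, repeats a $\f{skip}$ loop as often as it likes, and enters a state $\f{fin}$.
By adding states, we ensure that no instruction enters $\f{init}$ or leaves $\f{fin}$, and that no two instructions have the same pair $(p,p')$.

The \emph{output} of a run from $\f{init}$ to $\f{fin}$ is the final pair of values of counters $1$ and~$2$.
For some integer $\kappa\geq1$ depending only on $T$, the following hold.
\begin{itemize}
\item[(M1)] If a run of at most $t$ steps has output $(i,j)$, then $i,j\leq g_T(t)$.
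\item[(M2)] If $1\leq i,j\leq g_T(t)$ and $\ell\geq\kappa t$, then a run with exactly $\ell$ configurations and output $(i,j)$ can be computed in time polynomial in~$\ell$.
\end{itemize}

We treat the states of $M$, two further tags $\f{nil}$ and $\f{pos}$, and the natural numbers as distinct constants.
We abbreviate
\begin{align*}
u\triangleright v &\quad\text{for}\quad u.\f{next}=v\ \wedge\ v.\f{prev}=u,\\
\f{Succ}(u,v) &\quad\text{for}\quad u\triangleright v\ \wedge\ v.\f{tag}=\f{pos}.
\end{align*}
In every legal database, $\triangleright$ is an injective partial function.

\begin{definition}
The query $q_T$ is the conjunction of the following \emph{parts}, renamed so that they share no variables.
Every part consists of $\f{on}(u)$, $\f{on}(v)$, and some conditions on fields.
\begin{itemize}
\item The \emph{entry part} has the conditions
$$u.\f{tag}=\f{init},\quad u.\f{r}_1=\dots=u.\f{r}_d=0,\quad 0.\f{tag}=\f{nil},\quad u.\f{home}=v,\quad v.\f{tag}=\f{pos}.$$
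\item The \emph{exit part} has the conditions
$$u.\f{tag}=\f{fin},\quad u.\f{r}_1=u.\f{home},\quad u.\f{r}_2=v,\quad v.\f{tag}=\f{pos}.$$
\item For every instruction $(p,o,p')$ of $M$, a \emph{step part} has the conditions
$$u\triangleright v,\quad u.\f{tag}=p,\quad v.\f{tag}=p',\quad u.\f{home}=v.\f{home},$$
and $u.\f{r}_j=v.\f{r}_j$ for every counter $j$ that $o$ does not change.
In addition, it has $\f{Succ}(u.\f{r}_i,v.\f{r}_i)$ if $o=\f{inc}_i$, it has $\f{Succ}(v.\f{r}_i,u.\f{r}_i)$ if $o=\f{dec}_i$, and it has $u.\f{r}_i=0$ if $o=\f{zero}_i$.
\end{itemize}
We write $P_T$ for $\CQAS{q_T}$.
\end{definition}

The query cannot force the database to contain correct runs.
However, two constants tagged $\f{pos}$ can interact directly only along a chain of blocks that spells out a whole run.
An incorrect step cuts the chain, and a chain that is cut is easy to sum out.

\begin{lemma}\label{lem:upper}
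For every timer $T$, the function $P_T$ can be computed in time $2^{g_T(N)}N^{O(1)}$.
\end{lemma}
\begin{proof}
Fix a legal database.
Call $(a,b)$ an \emph{edge} of a part if the field conditions of that part hold for $u=a$ and $v=b$.
Edges do not depend on the repair.
Let $\Gamma$ be the graph formed by the edges of all parts, with loops allowed.

For a set $I$ of parts, let $Z_I$ be the number of repairs that satisfy no part in~$I$.
The required number is $\sum_I(-1)^{|I|}Z_I$.
A repair is counted in $Z_I$ if and only if the constants satisfying $\f{on}$ form an independent set in the subgraph of $\Gamma$ given by~$I$.
Whether $\f{on}(a)$ holds depends only on the $X$-block with key~$a$.
Hence, up to the product of the sizes of the other blocks, $Z_I$ is a sum over independent sets in which each vertex contributes one weight if it is chosen and another if it is not.

Such a sum takes polynomial time if every component is a tree or a cycle.
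A vertex can be eliminated by branching on whether it is chosen.
It therefore suffices to find at most $g_T(N)$ vertices whose removal from $\Gamma$ leaves only trees and cycles.

The edges of step parts are contained in $\triangleright$.
They thus partition the constants tagged with states into directed cycles and directed paths, where a path may be a single vertex.
The tag $\f{init}$ can occur only at the first vertex of a path, and $\f{fin}$ only at the last.
Every other edge leads from a constant tagged $\f{init}$ or $\f{fin}$ to a constant tagged $\f{pos}$, and at most one such edge leaves any constant.
Call a path \emph{complete} if it has both an entry edge and an exit edge.
Let $K$ be the set of constants tagged $\f{pos}$ to which some complete path is attached.
Every component of $\Gamma-K$ is a cycle, a path, or a constant tagged $\f{pos}$ with paths hanging from it.
The set $K$ is computable in polynomial time, and it remains to bound its size.

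Let $u_0,\dots,u_t$ be a complete path.
Its vertices are distinct key values, so $t<N$.
Put $n_0=0$, and let $n_{k+1}$ be the unique constant with $\f{Succ}(n_k,n_{k+1})$, for as long as one exists.
This sequence does not depend on the path.
The entry edge gives $n_0.\f{tag}=\f{nil}$, whereas $n_k.\f{tag}=\f{pos}$ for $k>0$.

We claim that the instructions along the path form a run of $M$, and that $u_s.\f{r}_i=n_k$ whenever counter $i$ has value $k$ after $s$ steps.
For $s=0$, this follows from the entry edge.
Assume it for~$s$, and let the next instruction operate on counter $i$, whose value is~$k$.
\begin{itemize}
\item For $\f{inc}_i$, we have $\f{Succ}(n_k,u_{s+1}.\f{r}_i)$, so $u_{s+1}.\f{r}_i=n_{k+1}$.
\item For $\f{dec}_i$, we have $\f{Succ}(u_{s+1}.\f{r}_i,n_k)$. Then $n_k$ is tagged $\f{pos}$, so $k>0$ and $u_{s+1}.\f{r}_i=n_k.\f{prev}=n_{k-1}$.
\item For $\f{zero}_i$, we have $n_k=n_0$, so $k=0$.
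\end{itemize}
Counters that do not change are copied, which also covers $\f{skip}$.
This proves the claim.

Let $(i,j)$ be the output of the run.
The field $\f{home}$ is constant along the path, so the entry edge leads to $u_t.\f{home}=u_t.\f{r}_1=n_i$.
The exit edge leads to $n_j$.
By (M1), every element of $K$ is thus of the form $n_k$ with $1\leq k\leq g_T(N)$.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $T$ be a timer.
Given a graph $G$ with $m\geq1$ vertices and a number $t$ with $g_T(t)\geq m$, the independent sets of $G$ can be counted in time polynomial in $t$ with an oracle for~$P_T$.
In particular, $P_T$ is $\shP$-hard if all but finitely many steps of $T$ are active.
\end{lemma}
\begin{proof}
Let $G=(\{1,\dots,m\},E)$ and $\ell\geq\kappa t$.
We construct a legal database $\db_\ell$, in which all field values that are not prescribed are fresh.
It contains records $0\triangleright1\triangleright\dots\triangleright\ell$, where $0$ is tagged $\f{nil}$ and the others are tagged $\f{pos}$.

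For every edge $\{i,j\}\in E$ with $i<j$, take from (M2) a run with $\ell$ configurations and output $(i,j)$.
Store it in fresh records $u_1\triangleright\dots\triangleright u_\ell$.
The tag of $u_s$ is the state of the $s$th configuration, its fields $\f{r}_1,\dots,\f{r}_d$ hold the counter values, and $u_s.\f{home}=i$.
Each of these records, and each of $1,\dots,m$, gets an $X$-block of two facts, exactly one of which makes $\f{on}$ true.
On the constants with an $X$-block, the graph $\Gamma$ of the previous proof is then the graph $G_\ell$ obtained from $G$ by placing $\ell$ new vertices on every edge.
So the number $Z$ of repairs that satisfy no part equals the number of independent sets of~$G_\ell$.

We first compute $Z$ with the oracle.
We have $Z=\sum_I(-1)^{|I|}Y_I$, where $Y_I$ counts the repairs that satisfy all parts in~$I$.
For every part outside $I$, add two fresh records $a,b$ whose fields satisfy the conditions of that part for $u=a$ and $v=b$.
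Use fresh values wherever the conditions permit, with two further fresh records for the arguments of $\f{Succ}$ if it occurs.
Give $a$ and $b$ singleton $X$-blocks that make $\f{on}$ true.
No field of $a$ or $b$ points to an older constant with an $X$-block, and no older record points to $a$ or~$b$.
The only new edge between constants with $X$-blocks is therefore $(a,b)$.
It belongs to just one part, because the two tags determine the part.
These additions make all parts outside $I$ true, and they affect neither the parts in $I$ nor the number of repairs.
Hence the oracle returns~$Y_I$.

We now recover the count for~$G$.
Let $\phi_1=\phi_2=1,\phi_3=2,\dots$ be the Fibonacci numbers.
If $0$, $1$, or $2$ ends of an edge of $G$ are chosen, its $\ell$ new vertices can be chosen in $\phi_{\ell+2}$, $\phi_{\ell+1}$, or $\phi_\ell$ ways, respectively.
Let $e_h(U)$ be the number of edges of $G$ with exactly $h$ ends in~$U$.
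Then
$$Z=\phi_{\ell+1}^{|E|}\cdot Q(\phi_\ell/\phi_{\ell+1}),
\qquad\text{where}\qquad
Q(z)=\sum_{U\subseteq\{1,\dots,m\}}(1+z)^{e_0(U)}z^{e_2(U)}.$$
The fractions $\phi_\ell/\phi_{\ell+1}$ are in lowest terms and hence distinct.
Since $Q$ has degree at most $|E|$, it can be interpolated from $|E|+1$ consecutive values of~$\ell$.
The number of independent sets of $G$ is $Q(0)$.
As $m\leq t$, all of this takes time polynomial in~$t$.

For the last statement, take $t=m+O(1)$ and recall that counting independent sets is $\shP$-hard (see~\cite{V01}).
\end{proof}

\begin{example}
Let $T$ work in rounds, where round $n$ has $\Theta(n)$ active steps followed by $\Theta(2^n)$ idle steps, spent on doubling a counter.
Then $g_T(t)=\Theta(\log^2t)$.
By Lemma~\ref{lem:upper}, $P_T$ can be computed in time $N^{O(\log N)}$.
So it is not $\shP$-hard unless all of $\shP$ can be computed in quasi-polynomial time.
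By Lemma~\ref{lem:lower}, it is not in $\FP$ unless the independent sets of all $m$-vertex graphs can be counted in time $2^{O(\sqrt{m})}$.
\qed
\end{example}

A timer that examines its own query needs only the assumption $\FP\neq\shP$.

\begin{lemma}\label{lem:diagonal}
Assume $\FP\neq\shP$.
\begin{enumerate}
\item For all computable functions $h_1,\dots,h_n\notin\FP$, there is a timer $T$ such that $P_T\notin\FP$ and no $h_i$ reduces to~$P_T$.
\item From a program enumerating a set $W$, one can compute a timer $T$ such that $P_T\in\FP$ if and only if $W$ is finite.
\item From such a program, one can also compute a timer $T$ such that $P_T$ is $\shP$-hard if and only if $W$ is finite.
\end{enumerate}
\end{lemma}
\begin{proof}
We describe $T$ by a non-halting Turing machine that keeps a mode, active or idle, in its finite control.
The standard simulation by a counter machine~\cite{M67} is effective, and it can keep the mode in the finite control as well.
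By the self-printing construction behind Kleene's recursion theorem, the Turing machine can begin by computing its own description, and from it $T$ and~$q_T$.
It can then evaluate $P_T$ on any input by listing the repairs.
This uses only the text of $q_T$ and involves no simulation of~$T$.

Let $A_1,A_2,\dots$ and $B_1,B_2,\dots$ be effective lists of all clocked polynomial-time algorithms and oracle algorithms, respectively.
We use two kinds of tasks, where $h$ is a computable function outside~$\FP$.
\begin{itemize}
\item $\f{Up}(e)$: in active mode, search for an input on which $A_e$ differs from~$P_T$.
\item $\f{Down}(e,h)$: in idle mode, search for an input on which $B_e$ with oracle $P_T$ differs from~$h$.
\end{itemize}
Every such task that $T$ starts will terminate.
Indeed, if $\f{Up}(e)$ runs forever, then $A_e$ computes $P_T$, while $P_T$ is $\shP$-hard by Lemma~\ref{lem:lower}.
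This contradicts $\FP\neq\shP$.
If $\f{Down}(e,h)$ runs forever, then $h$ reduces to $P_T$ and $g_T$ is bounded.
Lemma~\ref{lem:upper} then gives $h\in\FP$, again a contradiction.

In each of the three cases, $T$ executes rounds $e=1,2,\dots$.
For the first item, round $e$ consists of $\f{Up}(e)$ and $\f{Down}(e,h_1),\dots,\f{Down}(e,h_n)$.
All rounds are completed, so every algorithm and every reduction is refuted.

For the second item, round $e$ enumerates $W$ in idle mode until $e$ distinct elements have appeared, and then executes $\f{Up}(e)$.
If $W$ is finite, then $g_T$ is bounded and $P_T\in\FP$.
Otherwise every $A_e$ is refuted.

For the third item, round $e$ enumerates $W$ in active mode until $e$ distinct elements have appeared, and then executes $\f{Down}(e,\sharp\f{SAT})$.
If $W$ is finite, then $P_T$ is $\shP$-hard by Lemma~\ref{lem:lower}.
Otherwise every reduction from $\sharp\f{SAT}$ is refuted.
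\end{proof}

\section{The Extension}\label{sec:one}

Throughout this section, $\bfS$ has at most one trusted attribute.
A unary relation always satisfies its key.
We may therefore assume that at most one relation name is enforced, and that it is a binary relation name~$F$.

We recall some notions from~\cite{MW14,W19}.
The \emph{complex part} of a query consists of the atoms that have, at a non-key position, a constant or a variable occurring at least twice in the query.
A query is \emph{minimal} if no two of its atoms agree on both relation name and key, and no substitution maps it onto a proper subset of itself.
Its \emph{self-join-free version} $q'$ gives every atom its own copy $R_i$ of its relation name~$R$.
We use three known facts.
\begin{itemize}
\item[(K1)] One can decide whether a query holds in some database that satisfies all keys. If so, one can compute a minimal query that is equivalent to it on all such databases~\cite[proof of Theorem~1]{W19}.
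\item[(K2)] For minimal $q$, there is a polynomial-time injection $f$ that maps $R_i$-facts to $R$-facts, such that two facts are key-equal if and only if their images are. It induces a bijection between the repairs of $\db$ and those of $f(\db)$, and a repair $\rep$ satisfies $q'$ if and only if $f(\rep)$ satisfies $q$~\cite[proof of Lemma~1]{W19}.
\item[(K3)] Let $p$ be a self-join-free query with simple keys, whose keys are all variables and whose atoms are connected through shared variables. If two atoms in its complex part have distinct keys, then $\CQA{p}$ is $\shP$-hard. This is a case of the dichotomy of~\cite{MW13}, since no rule of the function IsSafe applies to~$p$.
\end{itemize}

Let $q$ be minimal.
Draw an arc $x\to y$ between distinct variables if some atom with key $x$ contains~$y$.
Let $\down y$ be the set of variables reachable from $y$, including~$y$.
A variable is \emph{fixed} if it is reachable from a variable of an atom whose key is a constant.
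A variable is \emph{complex} if it is the key of an atom in the complex part that is not an $F$-atom.
An \emph{$F$-path} is a directed path, possibly of length zero, whose arcs come from $F$-atoms.
By minimality, at most one such arc leaves any variable.

\begin{definition}
The \emph{top pieces} of $q$ are the weakly connected components of the graph on the variables that are not fixed.
A piece is \emph{inert} if it contains no complex variable.
A \emph{root} of a non-inert piece $H$ is a variable of $H$ that every complex variable of $H$ reaches by an $F$-path.
If $H$ has a root, we choose one and call it $y_H$.
The weakly connected components of $H\setminus\down y_H$ are then pieces too, called the \emph{children} of~$H$.
The query is \emph{safe} if every non-inert piece obtained in this way has a root.
\end{definition}

The query of Example~\ref{ex:first} is safe: the piece $\{x,y\}$ has root $y$, and its child $\{x\}$ has root~$x$.
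Only sets closed under outgoing arcs are removed in forming pieces.
By induction, every piece $H$ therefore has two properties.
\begin{itemize}
\item[(P1)] Every atom that contains a variable of $H$ has its key in~$H$.
\item[(P2)] Every variable of an atom with key in $H$ is in $H$, or is fixed, or is in $J\cap\down y_J$ for some proper ancestor $J$ of~$H$.
\end{itemize}

\begin{lemma}\label{lem:unsafe}
If $q$ is minimal and not safe, then $\CQAS{q}$ is $\shP$-hard.
\end{lemma}
\begin{proof}
Let $H$ be a non-inert piece without a root.
Divide $H$ into \emph{classes}, namely the weakly connected components of the $F$-arcs inside~$H$.
As at most one $F$-arc leaves any variable, each class contains a variable that all its members reach by $F$-paths.
Hence at least two classes contain complex variables.

Build a query $p$ from the atoms of $q'$ with key in $H$, as follows.
Replace every variable outside $H$ by the constant $0$, and identify the variables of each class.
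Then replace every atom $F_i(\underline{x},t)$ by a unary atom $U_i(\underline{x})$ with a fresh relation name.

The query $p$ is self-join-free and connected, and its keys are variables.
Consider an atom in the complex part of $q$ that has its key in $H$ and is not an $F$-atom.
It remains in the complex part of $p$: a constant stays a constant, a variable outside $H$ becomes a constant, and a repeated variable of $H$ stays repeated.
For the last point, note that an occurrence in an $F_i$-atom becomes an occurrence in the $U_i$-atom.
By (K3), $\CQA{p}$ is $\shP$-hard.

We turn a database over the relation names of $p$ into one for~$q'$.
For every atom $F_i(\underline{x},t)$ with $x\in H$, replace each fact $U_i(\underline{a})$ by $F_i(\underline{a},b)$.
Here $b=a$ if $t\in H$, $b=t$ if $t$ is a constant, and $b=0$ otherwise.
For every atom of $q'$ whose key is not in $H$, add the single fact obtained by mapping its variables to~$0$.
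By (P1), these atoms contain no variable of~$H$.
All relations $F_i$ satisfy their keys, and the repairs of the two databases correspond bijectively.

A valuation that satisfies $p$ in a repair clearly yields one that satisfies $q'$ in the corresponding repair.
Conversely, a valuation that satisfies $q'$ is constant on each class.
It yields a valuation for $p$ provided that it maps every variable $z\notin H$ to~$0$.
This holds if $z$ occurs in an atom whose key is not in~$H$.
Otherwise, by (P2), $z$ is the root of a proper ancestor of $H$ and is not itself a key.
It is then the second argument of some $F_i$-atom, and all $F_i$-facts have $0$ in that position.

Finally, apply the map $f$ of (K2).
It preserves block sizes, so the resulting database is legal.
\end{proof}

With self-joins, different values of a root need not give independent events, as Example~\ref{ex:first} shows.
The next proof therefore uses dynamic programming along~$F$.

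\begin{lemma}\label{lem:safe}
If $q$ is minimal and safe, then $\CQAS{q}$ is in $\FP$.
\end{lemma}
\begin{proof}
We regard $F$ as a partial function on the constants of the input.
It is empty if the schema has no trusted attribute.

\emph{Preprocessing.}
Process the atoms whose key is a constant or a fixed variable, in an order in which each key value is known when it is needed.
For each atom, branch over the facts of the relevant block and delete the other facts of that block.
A branch contributes $0$ if the block is missing or the chosen fact does not fit the values found so far.
This leaves polynomially many branches, with disjoint sets of repairs.
In each of them the processed atoms hold, and the fixed variables have forced values, which we substitute.
It suffices to treat one branch.

Next consider an atom $R(\underline{x},\vec{z})$ with $R\neq F$ outside the complex part of~$q$.
It only tests whether a block exists.
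We replace it by a unary atom over a new relation that lists the keys of the $R$-blocks.
The variables $\vec{z}$ disappear; they are neither keys nor roots.
Call a remaining atom \emph{uncertain} if it is neither unary nor an $F$-atom.
Every uncertain atom has a complex variable as its key.
The relations of all other atoms are the same in every repair.

\emph{Probes.}
Let $H$ be a non-inert piece.
By (P1), the atoms with key in $H\cap\down y_H$ can be ordered so that each key is $y_H$ or occurs in an earlier atom.
Given a repair $\rep$ and a constant $c$, the \emph{probe of $H$ at $c$} starts from the valuation $y_H\mapsto c$ and treats these atoms in turn.
Let $a$ be the value of the current key.
If the atom is uncertain and there is no $i\leq|q|$ with $F^i(a)=c$, the probe fails.
Otherwise it reads the fact of $\rep$ in the relevant block.
It extends the valuation if that fact exists and fits, and it fails if not.

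Suppose that a valuation $\theta$ maps all atoms with key in $H$ into~$\rep$.
Then the probe at $\theta(y_H)$ succeeds and agrees with~$\theta$.
Indeed, $\rep$ has one fact per block, and each complex variable of $H$ reaches $y_H$ by an $F$-path, which lies in $H$ by (P1).

The \emph{transcript} of a probe is the sequence of facts that it reads.
A probe is a decision tree of constant depth, so it has polynomially many possible transcripts.
A possible transcript is the actual one if and only if all its facts belong to~$\rep$.

\emph{A recurrence.}
Let $J$ be a non-inert child of~$H$.
A complex variable of $J$ reaches both $y_J$ and $y_H$ by $F$-paths, and $y_J\notin\down y_H$.
So there is an $F$-path from $y_J$ to $y_H$.
Let $j(J)\leq|q|$ be its length.

For a non-inert top piece $H$, let $\rho_H(c)$ be the valuation found by the probe of $H$ at $c$, if it succeeds.
For a non-inert child $J$ of $H$, let $\rho_J(c)$ be the union of $\rho_H(F^{j(J)}(c))$ and the valuation found by the probe of $J$ at $c$, if both exist and agree.
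For some constant $D\geq|q|$, all $\rho_H(c)$ are determined by the transcripts at $c,F(c),\dots,F^D(c)$.

Let $B_H(c)$ state that $\rho_H(c)$ exists and extends to a valuation that maps all atoms with key in $H$ into~$\rep$.
Then $B_H(c)$ holds if and only if
\begin{itemize}
\item[(a)] $\rho_H(c)$ exists;
\item[(b)] for every inert child $J$, the valuation $\rho_H(c)$ extends to satisfy the atoms with key in~$J$; and
\item[(c)] for every non-inert child $J$, there is a constant $c'$ with $F^{j(J)}(c')=c$ and $B_J(c')$.
\end{itemize}
For necessity, let $\theta$ witness $B_H(c)$ and take $c'=\theta(y_J)$.
For sufficiency, (P2) shows that the extensions for different children assign disjoint sets of new variables, so they can be combined.

Given $\rho_H(c)$, condition (b) does not depend on $\rep$ and can be tested in polynomial time.
Inert top pieces can likewise be tested in advance, and the count is $0$ if one of them fails.
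If they all hold, then $\rep\models q$ if and only if every non-inert top piece $H$ has some $c$ with $B_H(c)$.

\emph{Counting.}
A \emph{label} of a constant $c$ contains two entries for every non-inert piece $H$ and every $0\leq i\leq D$.
The first is a possible transcript of the probe of $H$ at $F^i(c)$, if $F^i(c)$ is defined.
The second is a bit $b^i_H(c)$.
There are polynomially many labels.
We impose the following conditions on a repair $\rep$ and a labeling of all constants.
\begin{enumerate}
\item If $F(c)$ is defined, the transcripts with indices $1,\dots,D$ in the label of $c$ equal those with indices $0,\dots,D-1$ in the label of $F(c)$.
\item Every fact with key $c$ that occurs in the label of $c$ belongs to~$\rep$.
\item For $i<D$, the bit $b^{i+1}_H(c)$ is the disjunction of the bits $b^i_H(c')$ over all $c'$ with $F(c')=c$.
\item The bit $b^0_H(c)$ is the truth value of (a)--(c), where $\rho_H(c)$ is computed from the label of $c$, and the requirement on $J$ in (c) is read as $b^{j(J)}_J(c)$.
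\end{enumerate}

Every repair has exactly one labeling that meets these conditions.
To see this, consider a fact that a transcript at $c$ reads for an uncertain atom.
Its key $a$ satisfies $F^i(a)=c$ for some $i\leq D$.
By condition~1 the fact occurs in the label of $a$, and by condition~2 it belongs to~$\rep$.
So these two conditions hold exactly when all transcripts are the actual ones.
Conditions 3 and~4 then determine the bits, by induction from children to parents and, within a piece, on~$i$.
They give $b^0_H(c)=B_H(c)$.

It remains to count the pairs of a repair and such a labeling in which, for every non-inert top piece $H$, some bit $b^0_H(c)$ is true.
Each weakly connected component of the graph $c\to F(c)$ has at most one cycle.
If it has one, we branch over the labels at the ends of one arc of the cycle, record the contribution of that arc to conditions 1 and~3, and cut it.
What remains is a tree, which we process from the leaves, adding the preimages of each constant $c$ one at a time.
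We keep one count for every combination of
\begin{itemize}
\item a label of $c$;
\item the bitwise disjunction of the bits of the preimages added so far; and
\item the set of top pieces $H$ for which some $b^0_H$ is true in the processed subtree.
\end{itemize}
The blocks with key $c$ contribute the number of choices that meet condition~2.
Different components are combined by taking unions of their sets of top pieces.
All tables have polynomial size, and all counts have polynomially many bits.
\end{proof}

\section{The Threshold}

We can now say for which schemas the dichotomy holds.

\begin{theorem}\label{thm:main}
Let $\bfS$ be a violable simple-key schema, and let $q$ range over the Boolean conjunctive queries over $\bfS$, with self-joins and constants allowed.
\begin{enumerate}
\item If $\bfS$ has at most one trusted attribute, then every problem $\CQAS{q}$ is in $\FP$ or $\shP$-hard, and an algorithm determines from $q$ a case that applies.
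\item If $\bfS$ has at least two trusted attributes and $\FP\neq\shP$, then infinitely many pairwise inequivalent problems $\CQAS{q}$ are neither in $\FP$ nor $\shP$-hard.
Moreover, the sets
$$\{q\mid\CQAS{q}\in\FP\}\quad\text{and}\quad\{q\mid\CQAS{q}\text{ is $\shP$-hard}\}$$
are $\Sigma^0_2$-complete. In particular, neither is recursively enumerable.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first item, apply (K1).
If no database that satisfies all keys satisfies $q$, then the count is always~$0$.
Otherwise replace $q$ by an equivalent minimal query, test whether it is safe, and apply Lemma~\ref{lem:unsafe} or Lemma~\ref{lem:safe}.

For the second item, let $h_1=\sharp\f{SAT}$.
Given $h_1,\dots,h_n$, let $h_{n+1}$ be the function $P_T$ provided by the first item of Lemma~\ref{lem:diagonal}.
The functions $h_2,h_3,\dots$ are outside $\FP$, are not $\shP$-hard, and are pairwise inequivalent.

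Both displayed sets are in $\Sigma^0_2$, because membership says that some clocked algorithm, or some clocked reduction from $\sharp\f{SAT}$, is correct on all inputs.
Deciding whether a program enumerates a finite set is $\Sigma^0_2$-complete~\cite{S87}.
Hardness thus follows from the other two items of Lemma~\ref{lem:diagonal}.
\end{proof}

The counterexample also limits the dichotomy of Dalvi and Suciu~\cite{DS12} for tuple-independent probabilistic databases.

\begin{corollary}
Assume $\FP\neq\shP$.
Consider databases that consist of one tuple-independent unary relation with rational probabilities and one deterministic ternary relation whose first attribute is a key.
There is a Boolean conjunctive query, with self-joins and constants, whose probability on such databases is neither computable in polynomial time nor $\shP$-hard.
\end{corollary}
\begin{proof}
Read $\f{on}$ as the unary relation.
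The proof of Lemma~\ref{lem:upper} works with rational weights, up to a factor polynomial in their length.
The proof of Lemma~\ref{lem:lower} needs only the probabilities $1/2$ and~$1$.
The proof of Lemma~\ref{lem:diagonal} uses only these two lemmas and the fact that the problem is computable from the text of the query.
\end{proof}

The queries $q_T$ contain constants and have several connected components.
We do not know whether a counterexample exists without constants.
Theorem~\ref{thm:main} also does not address composite keys with no enforced relation, the case raised in~\cite{CLPS22}.

\end{document}
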